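# Overfitting in a planar deformation model with Wasserstein barycenters: exact null asymptotics and the role of compressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal Wasserstein variation of $J$ planar samples when a nonparametric deformation model holds. At the true deformations the variation is equivalent to $\kappa\log n/n$, with $\kappa$ explicit. We prove that minimizing over a Hölder ball of smoothness $s>1$ multiplies it asymptotically by $1-1/s$. For a template supported on a square, an arbitrarily small $C^1$ ball removes the logarithm. Deformations that preserve the template behave differently: a $C^1$-compact class of them leaves $\kappa$ unchanged, and no uniformly bi-Lipschitz class of them removes the logarithm.

## 1. Introduction

Point clouds recorded under different conditions, such as cell positions in tissue sections, are usually registered before they are compared. A registration procedure sees only the data, so it removes some sampling noise together with the true deformation. The remaining misfit is therefore too small, and to judge a model by it one has to know by how much.

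For distributions, del Barrio, Lescornel and Loubes [12] consider the model
$$X_{i,j}=(\varphi_j^\star)^{-1}(\varepsilon_{i,j}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
with i.i.d. variables $\varepsilon_{i,j}$. They measure the fit by the smallest Wasserstein variation of the warped samples around their barycenter. On the line they prove a central limit theorem for nonparametric classes, but its limit is zero when the model holds. They find the null behavior for parametric classes only, where fitting subtracts a finite-dimensional quadratic form. The criterion is formulated on $\mathbb R^d$ in [11], with limit theorems again for $d=1$.

In the plane, two undeformed samples from the same law are at squared Wasserstein distance of order $\log n/n$ [2]. The constant was predicted in [10], established in [6], and extended to general densities and domains in [7] and [5]. Recent work gives the next term of the mean [20] and treats fluctuations [14]. In these results no deformation is fitted to the data. Among related relaxations, incomplete transportation removes the logarithm [13], and the least distortion of a bijection between two samples on the line is determined up to logarithms in [8]. We know of no earlier result on the planar cost minimized over an infinite-dimensional class of maps.

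In this work we ask how much of the logarithm a class of deformations can absorb. Section 2 describes the model. Section 3 gives the exact fraction for Hölder classes, a sharp bound for arbitrary classes in terms of their entropy, and the rate in the critical case $s=1$. Section 4 shows that the gain depends on the ability to compress the template. Section 5 draws the consequence for testing. The proofs are collected in Section 6.

## 2. A deformation model for planar distributions

Let $J\ge2$. The Wasserstein variation of probabilities $P_1,\dots,P_J$ on $\mathbb R^2$ is given by
$$V^2(P_1,\dots,P_J)=\inf_P\frac1J\sum_{j}W_2^2(P_j,P)=\inf\frac1{J^2}\sum_{j<k}\mathbb E|Y_j-Y_k|^2,\tag{1}$$
where the last infimum is over couplings with $Y_j\sim P_j$, see [1].

We observe $J$ independent samples of size $n$, with laws $\mu_j$ and empirical measures $\mu_{n,j}$. Let $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_J$ be a product of classes of Borel maps of the plane. For $\varphi\in\mathcal G$, set
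$$U_n(\varphi)=V^2(\varphi_{1\#}\mu_{n,1},\dots,\varphi_{J\#}\mu_{n,J}),$$
and define $U(\varphi)$ in the same way from the $\mu_j$. The statistic of interest is $\inf_{\mathcal G}U_n$. We assume that it is measurable, which is automatic for classes of continuous maps.

Except in Section 5, the model holds, with invertible $\varphi_j^\star\in\mathcal G_j$ and $\varepsilon_{i,j}\sim\mu$. We make two assumptions.

**(A1)** The template $\mu$ has density $g\mathbf 1_\Omega$. Here $\Omega$ is a bounded connected open set with Lipschitz boundary, and $g$ is smooth on $\mathbb R^2$, bounded together with each of its derivatives, with $\inf g>0$.

**(A2)** The last sample is a reference: $\mathcal G_J=\{\varphi_J^\star\}$.

Assumption (A2) is the normalization proposed in Remark 1 of [12]. It prevents the criterion from being lowered by shrinking all samples at once.

It is convenient to use the residual classes $\Psi_j=\mathcal G_j\circ(\varphi_j^\star)^{-1}$, which contain the identity. If $\nu_{n,j}$ is the empirical measure of $(\varepsilon_{i,j})_{i\le n}$, then
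$$\inf_{\mathcal G}U_n=\inf_{\psi_j\in\Psi_j}V^2(\psi_{1\#}\nu_{n,1},\dots,\psi_{J\#}\nu_{n,J}),\qquad \Psi_J=\{\mathrm{id}\}.$$
We write
$$\lambda_n=\frac{\log n}{n},\qquad \kappa_0=\frac{|\Omega|}{4\pi},\qquad \kappa=\frac{J-1}{J}\,\kappa_0 .$$
The benchmark is $U_n(\varphi^\star)/\lambda_n\to\kappa$. For $J=2$ this comes from [5], and for every $J$ it is a special case of Theorem 4.1.

## 3. Nonparametric classes of deformations

Let $\|\cdot\|_{C^s}$ be the Hölder norm on $\mathbb R^2$, which is the usual $C^s$ norm for integer $s$. Denote by $\mathcal B_s(L)$ the set of diffeomorphisms $\psi$ of the plane with $\|\psi-\mathrm{id}\|_{C^s}\le L$.

**Theorem 3.1.** *Assume (A1) and (A2). Let $s>1$, and suppose that $\mathcal B_s(L)\subset\Psi_j\subset\mathcal B_s(L')$ for all $j<J$ and some $0<L\le L'$. Then*
$$\frac n{\log n}\,\inf_{\mathcal G}U_n\longrightarrow\Big(1-\frac1s\Big)\frac{J-1}{J}\,\frac{|\Omega|}{4\pi}\qquad\text{in }L^1 .$$

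The hypothesis holds when $(\varphi_j^\star)^{\pm1}-\mathrm{id}\in C^s$ and $\mathcal G_j$ consists of the diffeomorphisms in a $C^s$ ball having $\varphi_j^\star$ as an interior point. The limit depends neither on the radius of that ball nor on the density $g$.

The factor has a simple interpretation. Every dyadic scale $\ell$ between $n^{-1/2}$ and $1$ contributes equally to the cost, through a displacement of size $n^{-1/2}$. A map in a $C^s$ ball can produce that displacement when $\ell^s\gg n^{-1/2}$, which is a fraction $1/s$ of the scales. The next result shows that no other use of the class does better.

**Theorem 3.2.** *Assume (A1) and (A2), and let $0\le\beta<1$. Suppose that each $\Psi_j$, which may depend on $n$, is covered by $\exp(n^{\beta+o(1)})$ balls of radius $n^{-1/2}$ for the uniform norm on $\Omega$. Then, for every $\epsilon>0$,*
$$\mathbb P\Big(\inf_{\mathcal G}U_n\ge(1-\beta-\epsilon)\,\kappa\lambda_n\Big)\to1 .$$

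Neither continuity nor injectivity is required here. In particular, fitting $p=n^\beta$ bounded parameters, on which the maps depend with a Lipschitz constant polynomial in $n$, can at best replace $\log n$ by $\log(n/p)$. By Theorem 3.1, the constant $1-\beta$ cannot be improved.

The case $s=1$ is of special interest, since a uniform bound on first derivatives is the assumption behind the bootstrap inequalities of [12] and [11].

**Theorem 3.3.** *Assume (A1) and (A2), with $\Omega$ a square. If $\mathcal B_1(L)\subset\Psi_j$ for all $j<J$ and some $L>0$, then*
$$\mathbb E\inf_{\mathcal G}U_n\le C/n,\qquad C=C(\mu,L).$$
*Moreover, there are $L_0,c>0$ such that $\mathbb P(\inf_{\mathcal G}U_n\ge c/n)\to1$ whenever $\Psi_1\subset\mathcal B_1(L_0)$.*

## 4. Deformations that preserve the template

The nonparametric limit theorem of [12] is governed by the set $\Gamma$ of minimizers of $U$. Under our assumptions, $\varphi\in\Gamma$ exactly when $\psi_{j\#}\mu=\mu$ for all $j$. On the line this condition determines an increasing map on the support of $\mu$. In the plane it leaves an infinite-dimensional family, containing the flows of all fields $g^{-1}\nabla^\perp H$ with $H\in C_c^\infty(\Omega)$. Such maps rearrange the fluctuations of one sample, and might be expected to align them with those of another.

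Let $\Gamma_L$ be the set of bijections $\psi$ of the plane such that $\psi_\#\mu=\mu$ and both $\psi$ and $\psi^{-1}$ are $L$-Lipschitz.

**Theorem 4.1.** *Assume (A1) and (A2), and suppose that $\Psi_j\subset\Gamma_L$ for all $j$ and some $L\ge1$.*

*(i) If the maps in $\bigcup_j\Psi_j$ are $C^1$, with derivatives equicontinuous on bounded sets, then $\lambda_n^{-1}\inf_{\mathcal G}U_n\to\kappa$ in $L^1$.*

*(ii) In general, there is $c=c(\mu,L,J)>0$ such that $\mathbb P(\inf_{\mathcal G}U_n\ge c\lambda_n)\to1$.*

Note that $L$ is arbitrarily large in (ii), whereas it was arbitrarily small in Theorem 3.3. For a square $\Omega$ and $\Psi_j=\mathcal B_s(L)$, $j<J$, with $L$ small, the results read as follows, in probability.

| | $\inf_{\mathcal G}U_n$ | $\inf_\Gamma U_n$ |
|---|---|---|
| $s>1$ | $\sim(1-1/s)\,\kappa\log n/n$ | $\sim\kappa\log n/n$ |
| $s=1$ | $\asymp1/n$ | $\asymp\log n/n$ |

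We have not determined the constants in the second row.

## 5. Goodness of fit

For $t>0$, consider the rejection region
$$\mathcal R_t=\Big\{\inf_{\mathcal G}U_n>t\,(1-1/s)\,\kappa\lambda_n\Big\}.$$
It involves the template only through the area of its support.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, $\mathbb P(\mathcal R_t)$ tends to $0$ if $t>1$ and to $1$ if $t<1$. Suppose instead that the laws $\mu_j$, possibly depending on $n$, satisfy $W_2^2(\mu_{n,j},\mu_j)=O_{\mathbb P}(\lambda_n)$ and $\inf_{\mathcal G}U/\lambda_n\to\infty$. If the maps in the $\mathcal G_j$ are uniformly Lipschitz, then $\mathbb P(\mathcal R_t)\to1$ for every $t$.*

The first claim is Theorem 3.1. The second follows from $\sup_{\mathcal G}|U_n^{1/2}-U^{1/2}|\le C\max_jW_2(\mu_{n,j},\mu_j)$. This identifies the critical value to first order. Reaching a prescribed level in $(0,1)$ would require a fluctuation theorem, which is not proved here.

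## 6. Appendix

Throughout, $\nu_n$ and $\nu_n'$ are the empirical measures of two independent $n$-samples from $\mu$, and $\xi=\nu_n-\mu$. We write $\mu_S=\mu(\cdot\mid S)$ and $\ell_a=2^{-a}$. The norms $\|\cdot\|_p$ refer to Lebesgue measure. Constants $c,C$ do not depend on $n$.

We use the following known facts.

* **(F1)** Under (A1), $\mathbb EW_2^2(\nu_n,\mu)\sim\kappa_0\lambda_n$ [5, Theorem 1.1].
* **(F2)** Let $\mathsf c(N)$ be the mean squared distance $W_2^2$ between the uniform law on the unit square and its empirical measure of size $N$. For a square $Q\subset\Omega$ of small side $\ell$, the same quantity for $\mu_Q$ is at most $(1+C\ell)|Q|\,\mathsf c(N)$ [5, Lemma 2.5].
* **(F3)** For densities of equal mass on a bounded connected Lipschitz domain $D$, $W_2^2(u_0,u_1)\le C_D\|u_0-u_1\|_2^2/\inf u_0$. For squares one can take $C_D=C|D|$. This is [5, Lemma 2.2] combined with Poincaré's inequality.
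* **(F4)** A $Cn^{-1/2}$-Lipschitz function of independent points with law $\mu$ has variance $O(1/n)$, by the tensorized Poincaré inequality, as in [6]. In particular $W_2^2(\nu_n,\mu)/\lambda_n\to\kappa_0$ in probability.
* **(F5)** The maps on a fixed disc with $C^s$ norm at most $M$ are covered by $\exp(C(M/\epsilon)^{2/s})$ uniform balls of radius $\epsilon$ [19, Theorem 2.7.1].

From (1) we get
$$V^2(P_1,\dots,P_J)\ge J^{-2}\sum_{j<k}W_2^2(P_j,P_k).\tag{2}$$
If the $P_j$ are i.i.d. random probabilities, we also have
$$\mathbb EV^2(P_1,\dots,P_J)\le\tfrac{J-1}J\,\mathbb EW_2^2(P_1,\mu).\tag{3}$$
Indeed, following [6], couple the $P_j$ through the optimal maps $T_j$ from $\mu$, and use $\mathbb E|T_j(x)-T_k(x)|^2\le2\mathbb E|T_1(x)-x|^2$.

For nonnegative variables, a lower bound in probability and a matching upper bound on the mean imply convergence in $L^1$. All the $L^1$ limits are obtained in this way.

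### 6.1. Potentials restricted to a range of scales

For $0<\vartheta\le\infty$, let $\mathcal T_\vartheta\le W_2^2$ be the transportation cost associated with $\min(|x-y|^2,\vartheta)$. If $\|D^2F\|_\infty\le\tau<1$ and $4\|F\|_\infty\le\vartheta$, then
$$\mathcal T_\vartheta(P,P')\ge2\int F\,d(P-P')-\frac1{1-\tau}\int|\nabla F|^2dP'.\tag{4}$$
To see this, note that $2F(x)-2F(y)\le\vartheta$, and also
$$2F(x)-2F(y)\le2\nabla F(y)\cdot(x-y)+\tau|x-y|^2\le|x-y|^2+\frac{|\nabla F(y)|^2}{1-\tau}.$$

We apply (4) to a localized version of the potentials of [6] and [3]. Call sequences $r<R$ *admissible* if, for some $\delta>0$ and all large $n$,
$$r\ge n^{\delta-1/2},\qquad R\le n^{-\delta},\qquad R/r\ge n^\delta.$$
Fix a smooth radial function $0\le\phi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Set
$$K(x)=K_{r,R}(x)=\frac1{2\pi}\int_r^R\phi(x/\ell)\frac{d\ell}\ell,\qquad\Lambda=K(0)=\frac{\log(R/r)}{2\pi}.$$
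Then $\nabla K(x)=-\frac{x}{2\pi|x|^2}\big(\phi(x/R)-\phi(x/r)\big)$, and
$$0\le K(x)\le\min\big(\Lambda,\log_+\tfrac R{|x|}\big),\qquad|D^iK(x)|\le\frac{C_i}{(|x|+r)^{i}}\ \ (i\ge1),\qquad\|\nabla K\|_2^2=\Lambda+O(1).\tag{5}$$

Partition the plane into square cells $Q$ of side $r$, and put $d_r(P,P')=\sum_Q|P(Q)-P'(Q)|$. Fix a positive sequence $\epsilon_n\to0$. Say that a probability $\rho$ is *near* $\mu$ if $d_r(\rho,\mu)\le\epsilon_n^2$.

For such a $\rho$, call a cell good if $Q\subset\Omega$ and $|\rho(Q)-\mu(Q)|\le\epsilon_n\mu(Q)$. Let $w=1/g$ on good cells and $w=0$ elsewhere. If $\hat\rho$ is the empirical measure of an $n$-sample from $\rho$, define its *potential* by
$$f=K*\big(w\,(\hat\rho-\rho)\big).$$

**Lemma 6.1.** *For admissible $r,R$, the following hold uniformly over $\rho,\rho'$ near $\mu$.*

*(a) $\mathbb E\int f\,d\hat\rho=(|\Omega|+o(1))\Lambda/n$.*

*(b) $\mathbb E\int|\nabla f|^2dP\le(|\Omega|+o(1))\Lambda/n$, where $P$ is $\mu$, or $\hat\rho$, or an independent empirical measure from $\rho'$.*

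*(c) Outside an event of probability $O(n^{-10})$, we have $\|f\|_\infty\le Rn^{-1/2}\log n$ and $\|D^2f\|_\infty\le n^{-\delta}\log n$. This does not require the condition on $R/r$.*

*Proof.* The cells that are not good have total $\mu$-mass at most $\epsilon_n+Cr$. Hence $\int w\,d\rho\to|\Omega|$. For $H\ge0$, let $H^*(x)=\sup_{|z|\le2r}H(x+z)$. Summing over good cells gives, for $i=1,2$,
$$\int H(x-y)w(y)^i\,d\rho(y)\le(1+o(1))\int_\Omega H^*(x-y)g(y)^{1-i}\,dy.\tag{6}$$

By independence of the sample points,
$$n\,\mathbb E\int f\,d\hat\rho=\Lambda\int w\,d\rho-\iint K(x-y)w(y)\,d\rho(y)\,d\rho(x).$$
The last term is $O(R^2\Lambda)$ by (6). This proves (a).

By (5), $|\nabla K|^*\le|\nabla K|+Cr(|x|+r)^{-2}$, and the last function is bounded in $L^2$. Also $|\nabla K|^*$ is supported in $B(0,3R)$. So (6) gives
$$\mathbb E|\nabla f(x)|^2\le\big(g(x)^{-1}+o(1)\big)\Lambda/n$$
uniformly in $x$. The integral of $1/g$ against a law near $\mu$ tends to $|\Omega|$, which yields (b) in the first and third cases. When $P=\hat\rho$, condition on the sample point at which $\nabla f$ is evaluated. Its own contribution to $\nabla f$ is $O(1/(nr))=o(n^{-1/2})$, so the same bound holds.

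By (5) and (6), $f(x)$ is a sum of independent centered terms bounded by $C\log n/n$, with total variance at most $CR^2/n$. For the entries of $D^2f(x)$, both the bound and the total variance are at most $C/(nr^2)$. Bernstein's inequality gives half the bounds in (c), at a fixed $x$, with probability $1-O(e^{-c\log^2n})$. Finally, $f$ is supported in a fixed disc and its first three derivatives are $O(n^{3/2})$. A union bound over a grid of mesh $n^{-3}$ completes the proof. $\square$

Since $|f|$, $|\nabla f|^2$ and $|D^2f|$ are always $O(n)$, the exceptional event in (c) is negligible in all expectations below.

**Proof of Theorem 3.2.** Replace each $\Psi_j$ by a $2n^{-1/2}$-net. This changes $\inf U_n^{1/2}$ by at most $2n^{-1/2}=o(\lambda_n^{1/2})$. Then compose all maps with the projection onto the closed convex hull of $\Omega$. This fixes the reference sample and, by (1), does not increase $V$. We may thus assume that the classes have at most $\exp(n^{\beta+o(1)})$ elements, with values in a fixed compact set.

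Fix $0<\delta<(1-\beta)/6$, and take $r=n^{\delta-1/2}$ and $R=n^{-\beta/2-\delta}$. Then
$$|\Omega|\Lambda/n=(1-\beta-4\delta)\kappa_0\lambda_n.$$

*Step 1: only laws near $\mu$ matter.* Let $\rho=\psi_\#\mu$ with $\psi\in\Psi_j$, and $\hat\rho=\psi_\#\nu_{n,j}$. At most $Cr^{-2}$ cells carry mass, so
$$\mathbb Ed_r(\hat\rho,\rho)\le\sum_Q\sqrt{\rho(Q)/n}\le Cn^{-\delta}.$$
By McDiarmid's inequality, an upward deviation of size $n^{-\delta}$ has probability at most $\exp(-n^{1-2\delta}/2)$. Hence, with probability tending to one, $d_r(\hat\rho,\rho)\le Cn^{-\delta}$ for all $j$ and all $\psi\in\Psi_j$.

The $tr$-neighborhood of the grid lines has $\mu$-mass at most $Ct$. An optimal coupling therefore gives, for any probability $P$ and $0<t<1$,
$$d_r(P,\mu)\le Ct+2W_2^2(P,\mu)/(tr)^2.$$
Work on the event $W_2^2(\nu_{n,J},\mu)\le2\kappa_0\lambda_n$, whose probability tends to one. If a tuple $(\psi_j)$ has $U_n\le\kappa\lambda_n$, then (2) gives $W_2^2(\psi_{j\#}\nu_{n,j},\mu)\le C\lambda_n$ for every $j$. Taking $t=n^{-\delta/2}$, we find that every $\psi_{j\#}\mu$ is near $\mu$, with $\epsilon_n^2=Cn^{-\delta/2}$.

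*Step 2: a lower tail bound.* Let $\rho,\rho'$ be near $\mu$, with independent empirical measures $\hat\rho,\hat\rho'$ and potentials $f,f'$. Apply (4) with $F=f-f'$ and $\vartheta=8Rn^{-1/2}\log n$. Each potential is centered and independent of the other sample, so all cross terms have mean zero. Lemma 6.1 gives
$$\mathbb E\mathcal T_\vartheta(\hat\rho,\hat\rho')\ge(4-2-o(1))\,|\Omega|\Lambda/n.$$
Moving one of the $2n$ points changes $\mathcal T_\vartheta$ by at most $\vartheta/n$. By McDiarmid's inequality,
$$\mathbb P\big(\mathcal T_\vartheta\le\mathbb E\mathcal T_\vartheta-\delta\lambda_n\big)\le\exp(-n\delta^2\lambda_n^2/\vartheta^2)=\exp(-\delta^2n^{\beta+2\delta}/64).$$
This allows a union bound over all pairs $(\psi_j,\psi_k)$, $j<k$, whose image laws are near $\mu$. By Step 1 and (2), with probability tending to one,
$$\inf U_n\ge\tfrac{J-1}{2J}\big(2\kappa_0(1-\beta-4\delta)-2\delta\big)\lambda_n.$$
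Since $\delta$ is arbitrarily small, the theorem follows. $\square$

### 6.2. Construction of the deformations

We combine Moser's flow [17] with a dyadic scheme of the kind used in [2] and [18]. For now let $\Omega$ be a square, rescaled to have side one. Fix a smooth probability density $\chi$ with compact support in $\Omega$, and let $\chi_Q$ be its rescaled copy in a dyadic square $Q$. Put
$$\omega_Q=|Q|^{-1}\sum_{Q'}|\xi(Q')|,\qquad\bar\omega=\frac{\inf g}{8\|\chi\|_\infty},$$
where the sum is over the four children of $Q$.

**Lemma 6.2.** *Let $s\ge1$, and let $\mathcal L$ be a finite partition of $\Omega$ obtained by successive dyadic splittings. Suppose that every split square of side $\ell_a$ satisfies $\omega_Q\le\alpha_a\le\bar\omega$. Suppose also that $\sigma=\sum_a\alpha_a\ell_a^{1-s}\le1$, the sum being over the generations in which a split occurs. Set*
$$u=g\mathbf 1_\Omega+\sum_{Q\in\mathcal L}\xi(Q)\chi_Q .$$
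*Then $u\ge\frac12\inf g$ on $\Omega$. Moreover, there is a smooth diffeomorphism $\Phi$, equal to the identity outside a compact subset of $\Omega$, with $\Phi_\#u=\mu$ and $\|\Phi^{\pm1}-\mathrm{id}\|_{C^s}\le C\sigma$.*

*Proof.* Let $Q$ be a split square of side $\ell_a$, and $Q'$ one of its children. The function $\chi_{Q'}-\chi_Q$ has integral zero. It is therefore the divergence of a smooth field $z_{Q'}$ with compact support in the interior of $Q$. Rescaling four fixed fields, we get $\|D^iz_{Q'}\|_\infty\le C_i\ell_a^{-1-i}$. On $Q$, for $0\le t\le1$, set
$$u_t=g+(1-t)\sum_{Q'}\xi(Q')\chi_{Q'}+t\,\xi(Q)\chi_Q,\qquad v_t=\frac1{u_t}\sum_{Q'}\xi(Q')z_{Q'}.$$
Then $u_t\ge\frac12\inf g$ and $\partial_tu_t+\operatorname{div}(u_tv_t)=0$. So the flow of $v_t$ carries $u_0$ to $u_1$, that is, it undoes the splitting of $Q$.

Do this simultaneously in all split squares of side $\ell_a$. The resulting field satisfies $\|D^iv_t\|_\infty\le C_i\alpha_a\ell_a^{1-i}$ for every $i\ge0$. By interpolation, $\|v_t\|_{C^s}\le C\alpha_a\ell_a^{1-s}$.

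Now run the generations from the finest to the coarsest. The final density on $\Omega$ is $g+\xi(\Omega)\chi=g$. The composed map $\Phi$ is the flow of a field with $\int\|v_t\|_{C^s}dt\le C\sigma$. The usual Gronwall estimate for flows, applied forward and backward in time, gives the bounds on $\Phi^{\pm1}$. $\square$

**Proof of Theorem 3.1.** The lower bound is Theorem 3.2 with $\beta=1/s$, by (F5).

For the upper bound, fix $0<\gamma<1/s$ and a small $\epsilon>0$. We construct from one sample a diffeomorphism $\Phi$, equal to the identity outside a compact subset of $\Omega$, such that $\|\Phi^{\pm1}-\mathrm{id}\|_{C^s}\le\epsilon$ always, and
$$\limsup_n\lambda_n^{-1}\,\mathbb EW_2^2(\Phi_\#\nu_n,\mu)\le(1+\epsilon)^2(1-\gamma)\kappa_0+\epsilon.\tag{7}$$

This suffices. Let $\Phi_j$ be built from the $j$-th sample, and take $\psi_j=\Phi_J^{-1}\circ\Phi_j$. Then $\psi_J=\mathrm{id}$, and $\psi_j\in\mathcal B_s(C\epsilon)\subset\Psi_j$ for $j<J$. Since $\Phi_J^{-1}$ is $(1+\epsilon)$-Lipschitz, (1) and (3) give
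$$\mathbb E\inf_{\mathcal G}U_n\le(1+\epsilon)^2\,\tfrac{J-1}J\,\mathbb EW_2^2(\Phi_\#\nu_n,\mu).\tag{8}$$
One then lets $\epsilon\to0$ and $\gamma\to1/s$.

*The case of a square.* Let $\mathcal L$ consist of all dyadic squares of side $\ell_{\bar a}$, where $4^{\bar a}\le n^\gamma<4^{\bar a+1}$. Take $\alpha_a=\log n/(\ell_a\sqrt n)$ for $a<\bar a$. Then
$$\max_a\alpha_a\le\sigma\le Cn^{(\gamma s-1)/2}\log n\to0.$$
By Bernstein's inequality, all the conditions $\omega_Q\le\alpha_a$ hold outside an event of probability $O(n^{-10})$. Take $\Phi=\mathrm{id}$ on that event, and also for small $n$. Otherwise use Lemma 6.2. With $\tilde\mu=\sum_{Q\in\mathcal L}\nu_n(Q)\mu_Q$, we then have
$$W_2(\Phi_\#\nu_n,\mu)\le(1+\epsilon)W_2(\nu_n,u)\le(1+\epsilon)\big(W_2(\nu_n,\tilde\mu)+W_2(\tilde\mu,u)\big).$$

The measures $\nu_n$, $\tilde\mu$ and $u$ give the same mass to each $Q\in\mathcal L$. By (F3), $W_2^2(\tilde\mu,u)\le C\sum_Q\xi(Q)^2$, and this sum has mean $O(1/n)$. Next, condition on the counts $N_Q=n\nu_n(Q)$. By (F2), (F1) and Jensen's inequality for $\log(1+N_Q)$,
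$$\mathbb EW_2^2(\nu_n,\tilde\mu)\le\frac{1+o(1)}n\sum_Q|Q|\,\mathbb E[N_Q\,\mathsf c(N_Q)]\le(1-\gamma+o(1))\kappa_0\lambda_n.$$
This proves (7) for a square, without the final $\epsilon$.

*The general case.* Choose disjoint closed squares $S_1,\dots,S_M\subset\Omega$ whose complement $S_0$ in $\Omega$ has area less than $\epsilon$. The set $S_0$ is a connected Lipschitz domain. Conditionally on the counts, apply the preceding construction in each square, with $\epsilon/M$ in place of $\epsilon$. Let $\Phi$ be the identity on $S_0$.

Transport within each $S_i$, using (F1) on $S_0$. This gives (7) with $\mu$ replaced by $\sum_i\nu_n(S_i)\mu_{S_i}$. By (F3), the mean squared distance from this measure to $\mu$ is $O(1/n)$, and (7) follows. $\square$

**Proof of Theorem 3.3.** We use Lemma 6.2 with $s=1$ and a stopping rule. A related stopped subdivision appears in [16]. Let $\alpha_a=(n\ell_a^2)^{-1/4}$ and fix a large $T$. Starting from $\Omega$, split a square of side $\ell_a$ if and only if $n\ell_a^2\ge T$ and $\omega_Q\le\alpha_a$. Then $\sigma\le CT^{-1/4}$. For $T=T(\mu,L)$ large enough, both the lemma and (8) apply.

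Every $Q\in\mathcal L$ satisfies $\nu_n(Q)\le C|Q|$, because it is either $\Omega$ or a child of a split square. Transporting within each $Q$ gives
$$W_2^2(\Phi_\#\nu_n,\mu)\le CW_2^2(\nu_n,u)\le C\sum_{Q\in\mathcal L}|Q|^2.$$
The squares with $n|Q|<T$ contribute at most $CT/n$. Any other square of side $\ell_a$ can belong to $\mathcal L$ only if $\omega_Q>\alpha_a$. By Bernstein's inequality, this has probability at most $8e^{-c\sqrt n\,\ell_a}$. The mean contribution of these squares is thus at most $C\sum_a\ell_a^2e^{-c\sqrt n\,\ell_a}\le C/n$. The upper bound follows.

For the lower bound, choose $c_1$ with $\pi c_1^2\sup g=1/4$, and fix a map $\psi$. The discs of radius $c_1/\sqrt n$ around the points $\psi(\varepsilon_{i,1})$ have total $\mu$-mass at most $1/4$. By Hoeffding's inequality, half of the reference sample lies outside them with probability at least $1-e^{-n/8}$. In that case
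$$W_2(\psi_\#\nu_{n,1},\nu_{n,J})\ge c_1/\sqrt{2n}.$$
By (F5), $\mathcal B_1(L_0)$ has a $c_1/(2\sqrt n)$-net on $\Omega$ with at most $e^{CL_0^2n}$ elements. For small $L_0$, a union bound and (2) finish the proof. $\square$

### 6.3. Correlation of two samples through a bi-Lipschitz map

Every $\psi\in\Gamma_L$ maps $\overline\Omega$ onto itself, and satisfies $\|H\circ\psi\|_p\le C\|H\|_p$ for all functions $H$. Let $B$ be a disc containing the $2$-neighborhood of $\Omega$.

Fix a smooth even probability density $\zeta$ supported in $B(0,1/2)$. Put
$$\zeta_a=\ell_a^{-2}\zeta(\cdot/\ell_a),\qquad\eta_a=\zeta_a*\zeta_{a+1}*\cdots.$$
Then $\eta_a=\ell_a^{-2}\eta_0(\cdot/\ell_a)$ is a smooth even density supported in $B(0,\ell_a)$, and $\eta_a=\zeta_a*\eta_{a+1}$. We measure the roughness of a map at scale $\ell_a$ by the seminorm
$$e_a(\psi)=\ell_a^{-1}\big(\|\psi-\zeta_a*\psi\|_{L^2(B)}+\|\psi-\eta_a*\psi\|_{L^2(B)}\big).$$
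Any map that is Lipschitz on $2B$ satisfies
$$\sum_{a\ge0}e_a(\psi)^2\le C\operatorname{Lip}_{2B}(\psi)^2.\tag{9}$$
To check this, subtract a constant from $\psi$, and multiply by a cutoff supported in $2B$ and equal to one on the $1$-neighborhood of $B$. Then apply Plancherel's theorem, using $|1-\hat\zeta(y)|+|1-\hat\eta_0(y)|\le C\min(1,|y|^2)$.

Define $A$ by $\ell_{A+1}<n^{-1/2}\le\ell_A$. The next lemma says that a map can correlate two samples at order $\lambda_n$ only by spending part of the bounded sum (9).

**Lemma 6.3.** *Let $r=\ell_q$ and $R=\ell_p$ be admissible, and let $f$ be the potential of $\nu_n'$. For every $\epsilon>0$ and all large $n$, there are nonnegative random variables $Y_a$ and $Z$ such that*
$$\Big|\int f\circ\psi\,d\xi\Big|\le\sum_{a=p}^{A-1}Y_a\,e_a(\psi)+Z\qquad\text{for all }\psi\in\Gamma_L,$$
*with $\mathbb EY_a^2\le C(q-p)/n^2$ and $\mathbb EZ\le\epsilon\lambda_n$. The constant $C$ depends only on $\mu$ and $L$.*

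*Proof.* We separate the scales as in Bony's paraproduct [9]. Write $f=\sum_{b=p}^{q-1}f_b$, where $f_b$ is defined with the kernel $K_{\ell_{b+1},\ell_b}$ and the same weight $w$. Set $\xi_a=\eta_a*\xi$ and $\Delta_a=\xi_{a+1}-\xi_a$. All these functions are supported in $B$.

For deterministic $H$, expanding the fourth moment gives
$$\mathbb E\Big|\int H\,d\xi\Big|^4\le C\big(n^{-2}\|H\|_2^4+n^{-3}\|H\|_4^4\big).$$
Write $[G]=(\mathbb E\|G\|_4^4)^{1/4}$. It follows that, for $a\le A$, $0\le i\le3$ and any interval $\mathcal I$ of indices,
$$[\xi_a]\le\frac C{\ell_a\sqrt n},\qquad[D^if_b]\le\frac{C\ell_b^{1-i}}{\sqrt n},\qquad\Big[\sum_{b\in\mathcal I}\nabla f_b\Big]\le C\sqrt{\frac{|\mathcal I|}n}.\tag{10}$$

With $F=f\circ\psi$, we have
$$\int F\,d\xi=\int F\xi_p+\sum_{a=p}^{A-1}\int F\Delta_a+\int(F-\eta_A*F)\,d\xi.\tag{11}$$
Apart from the terms $Y_ae_a(\psi)$, all the bounds obtained below are independent of $\psi$, and $Z$ will be their sum.

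*The end terms.* The first term of (11) is at most $C\|f\|_2\|\xi_p\|_2$, which has mean $O(1/n)$. For $|x-y|\le\ell_A$,
$$|F(x)-F(y)|\le C\ell_A\big(|\nabla f(\psi(y))|+\ell_A\|D^2f\|_\infty\big).$$
So the last term of (11) is at most
$$C\ell_A\|\nabla f\|_2\,\|\eta_A*(\nu_n+\mu)\|_2+C\ell_A^2\|D^2f\|_\infty.$$
By (10) and Lemma 6.1(c), this has mean $O(\sqrt{\log n}/n)$.

For the middle terms, fix an integer $m$. Write $f=h_a^-+h_a+h_a^+$, where the three pieces collect the indices $b<a-m$, $|b-a|\le m$ and $b>a+m$ respectively.

*Finer scales.* We have $|\int\Delta_a\,h_a^+\circ\psi|\le C\|\Delta_a\|_2\|h_a^+\|_2$, which has mean at most $C2^{-m}/n$.

*Coarser scales.* Let $H=h_a^-\circ\psi$. Then $\int H\Delta_a=\int(H-\zeta_a*H)\,\xi_{a+1}$. Taylor's formula gives
$$|H-\zeta_a*H|\le\big(|\nabla h_a^-|\circ\psi\big)\,|\psi-\zeta_a*\psi|+C\ell_a^2\,G_a\circ\psi,$$
where
$$G_a=\sum_{b<a-m}\ \sup_{|z|\le L\ell_b}|D^2f_b(\cdot+z)|.$$
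By Morrey's inequality, the $b$-th summand has $L^4$ norm at most $C(\|D^2f_b\|_4+\ell_b\|D^3f_b\|_4)$. Hence $[G_a]\le C2^{-m}/(\ell_a\sqrt n)$. Hölder's inequality now gives
$$\Big|\int H\Delta_a\Big|\le Y_a\,e_a(\psi)+C\ell_a^2\|\xi_{a+1}\|_4\|G_a\|_4,\qquad Y_a=C\ell_a\|\xi_{a+1}\|_4\|\nabla h_a^-\|_4.$$
By (10), $\mathbb EY_a^2\le C(q-p)/n^2$, and the other term has mean at most $C2^{-m}/n$.

*Comparable scales.* Here we may assume $a\le q+m$, since otherwise $h_a=0$. Fix an integer $M$, and call $a$ *flat* for $\psi$ if $e_{a-M}(\psi)\le2^{-3M/2}$. By (9), at most $C2^{3M}$ indices are not flat. Their total contribution is at most
$$C2^{3M/2}\Big(\sum_a\|\Delta_a\|_2^2\|h_a\|_2^2\Big)^{1/2},$$
which has mean $O(\sqrt{\log n}/n)$ for fixed $m$ and $M$.

If $a$ is flat, then $\|\psi-\eta_{a-M}*\psi\|_{L^2(B)}\le2^{-M/2}\ell_a$. The map $\eta_{a-M}*\psi$ has $C^2(B)$ norm at most $C/\ell_{a-M}$. By (F5), the smoothed maps are covered by $e^{\Theta_a}$ uniform balls of radius $2^{-M/2}\ell_a$, where
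$$\Theta_a=C2^{-M/2}\ell_a^{-2}.$$
For each ball select, if there is one, a map of $\Gamma_L$ for which $a$ is flat and whose smoothing lies in the ball. This gives a deterministic set $\mathcal N_a\subset\Gamma_L$ with at most $e^{\Theta_a}$ elements. Every $\psi$ for which $a$ is flat has some $\tilde\psi\in\mathcal N_a$ with
$$\|\psi-\tilde\psi\|_{L^2(B)}\le C2^{-M/2}\ell_a.$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. It is bounded on $L^4$, and for smooth $h$ one has [15]
$$|h(y)-h(y')|\le C|y-y'|\big(\mathcal M|\nabla h|(y)+\mathcal M|\nabla h|(y')\big).$$
Therefore
$$\Big|\int\Delta_a\,(h_a\circ\psi-h_a\circ\tilde\psi)\Big|\le C2^{-M/2}\ell_a\|\Delta_a\|_4\|\nabla h_a\|_4,$$
which has mean at most $C_m2^{-M/2}/n$.

Next, $\int\Delta_a\,h_a\circ\tilde\psi=\int(\eta_{a+1}-\eta_a)*(h_a\circ\tilde\psi)\,d\xi$. Given $\nu_n'$, this is a centered average of $n$ i.i.d. terms. The maximal form of Bernstein's inequality [19, Lemma 2.2.10] yields
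$$\mathbb E\max_{\tilde\psi\in\mathcal N_a}\Big|\int\Delta_a\,h_a\circ\tilde\psi\Big|\le C\,\mathbb E\Big(\|h_a\|_2\sqrt{\frac{\Theta_a}n}+\|h_a\|_\infty\frac{\Theta_a}n\Big)\le\frac{C_m}n\Big(2^{-M/4}+\frac{\log n}{\ell_a\sqrt n}\Big).$$
Here we used (10), and Lemma 6.1(c) for $\|h_a\|_\infty$. The last fraction tends to zero because $\ell_a\ge2^{-m}r$.

There are $O(\log n)$ indices $a$. Altogether,
$$\mathbb EZ\le\big(C2^{-m}+C_m2^{-M/4}+o(1)\big)\lambda_n.$$
It remains to choose $m$ large, and then $M$ large. $\square$

**Proof of Theorem 4.1(i).** The upper bound on the mean follows from (3) and (F1), taking $\psi_j=\mathrm{id}$.

Call a class $\Xi$ *regular* if it lies in some $\Gamma_L$ and consists of $C^1$ maps with derivatives equicontinuous on bounded sets. Regularity is preserved under composition and inversion. By the Arzelà–Ascoli theorem, for every $\epsilon>0$ there is a finite set $\mathcal N\subset\Xi$ such that each $\psi\in\Xi$ has some $\tilde\psi\in\mathcal N$ with $\operatorname{Lip}_{2B}(\psi-\tilde\psi)\le\epsilon$. This has two consequences.

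First, by (9),
$$\sup_{\psi\in\Xi}\sum_{a\ge p}e_a(\psi)^2\to0\qquad\text{as }p\to\infty.\tag{12}$$
Second, $\tilde\psi\circ\psi^{-1}$ preserves $\mu$ and is $(1+L\epsilon)$-Lipschitz on $\overline\Omega$. Hence $W_2(\tilde\psi_\#\nu_n,\mu)\le(1+L\epsilon)W_2(\psi_\#\nu_n,\mu)$. Each $\tilde\psi_\#\nu_n$ has the law of $\nu_n$, so (F4) gives
$$\inf_{\psi\in\Xi}W_2^2(\psi_\#\nu_n,\mu)\ge(\kappa_0-o_{\mathbb P}(1))\lambda_n.\tag{13}$$

We claim that every regular class satisfies
$$\inf_{\psi\in\Xi}W_2^2(\psi_\#\nu_n,\nu_n')\ge(2\kappa_0-o_{\mathbb P}(1))\lambda_n.\tag{14}$$
Fix a small $\delta>0$, and let $f$ be the potential of $\nu_n'$ with $p=\lfloor\delta A\rfloor$ and $q=A-p$. Then $|\Omega|\Lambda/n\sim(1-2\delta)\kappa_0\lambda_n$. In Lemma 6.3 we have $\mathbb E\sum_aY_a^2\le C\lambda_n^2$. Since $\psi_\#\mu=\mu$, that lemma, the Cauchy–Schwarz inequality and (12) give
$$\sup_{\psi\in\Xi}\Big|\int f\,d(\psi_\#\nu_n-\mu)\Big|=\sup_{\psi\in\Xi}\Big|\int f\circ\psi\,d\xi\Big|=o_{\mathbb P}(\lambda_n).\tag{15}$$

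Given the samples and $\psi$, glue optimal couplings $(X,X')$ and $(X',X'')$, where $X\sim\mu$, $X'\sim\nu_n'$ and $X''\sim\psi_\#\nu_n$. Let $\|\cdot\|$ be the $L^2$ norm for this coupling. For any variable $Y$ with law $P$, Taylor's formula shows that
$$\|Y-X-\nabla f(X)\|^2=(1+\theta)\|Y-X\|^2+\|\nabla f(X)\|^2-2\int f\,d(P-\mu),\tag{16}$$
with $|\theta|\le\|D^2f\|_\infty$.

Take first $Y=X'$, and set $\mathcal E=\|X'-X-\nabla f(X)\|$, which does not depend on $\psi$. By (F1) and Lemma 6.1,
$$\mathbb E\mathcal E^2\le(2\delta\kappa_0+o(1))\lambda_n.$$
This is a version of the approximation of the optimal map in [4]. For large $n$ we thus have $\mathcal E^2\le\sqrt\delta\,\lambda_n$ with probability at least $1-C\sqrt\delta$. Note also that $\|\nabla f(X)\|\ge W_2(\nu_n',\mu)-\mathcal E$.

Now take $Y=X''$ in (16), and use (13), (15) and (F4). On the same event, uniformly in $\psi$,
$$W_2(\psi_\#\nu_n,\nu_n')\ge\|X''-X-\nabla f(X)\|-\mathcal E\ge\big(\sqrt{2\kappa_0}-C\delta^{1/4}-o_{\mathbb P}(1)\big)\sqrt{\lambda_n}.$$
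Letting $\delta\to0$ proves (14).

Finally let $j<k$, and choose $\tilde\psi_k$ in a finite net of $\Psi_k$ as above. Then
$$(1+L\epsilon)\,W_2(\psi_{j\#}\nu_{n,j},\psi_{k\#}\nu_{n,k})\ge W_2\big((\tilde\psi_k\circ\psi_k^{-1}\circ\psi_j)_\#\nu_{n,j},\ \tilde\psi_{k\#}\nu_{n,k}\big).$$
For each of the finitely many $\tilde\psi_k$, the composed map ranges over a regular class, and $\tilde\psi_{k\#}\nu_{n,k}$ is an independent empirical measure from $\mu$. So (14) applies. Summing over pairs in (2) and letting $\epsilon\to0$ gives $\inf_{\mathcal G}U_n\ge(\kappa-o_{\mathbb P}(1))\lambda_n$. $\square$

**Proof of Theorem 4.1(ii).** By (2) applied to the pair $(1,J)$, it suffices to bound from below
$$\mathcal W=\inf_{\psi\in\Gamma_L}W_2(\psi_\#\nu_n,\nu_n').$$
By (F4), $\mathcal W$ has variance $O(1/n)$. It is therefore enough to prove $\mathbb E\mathcal W^2\ge c\lambda_n$. Property (12) is no longer available. Instead we use several disjoint ranges of scales, which must share the sum (9).

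Fix $0<t\le1/2$ and an integer $I$. Put $p_i=A-\lfloor t^iA\rfloor$ for $1\le i\le I+1$, and $N_i=p_{i+1}-p_i$ for $i\le I$. Then $N_i\asymp\log n$, and $A-p_{i+1}\le3tN_i$ for large $n$. Let $f^i$ be the potential of $\nu_n'$ with $R=\ell_{p_i}$ and $r=\ell_{p_{i+1}}$. These sequences are admissible.

Apply (4) with $F=-f^i$, $\vartheta=\infty$ and $\tau=1/3$. Since $\psi_\#\mu=\mu$, we get, outside a negligible event and for all $\psi\in\Gamma_L$,
$$W_2^2(\psi_\#\nu_n,\nu_n')\ge D_i-2\Big|\int f^i\circ\psi\,d\xi\Big|,\tag{17}$$
where
$$D_i=2\int f^i\,d(\nu_n'-\mu)-\frac32\int|\nabla f^i|^2d\nu_n'.$$
By Lemma 6.1, $\mathbb ED_i\ge c_0N_i/n$ for large $n$, with $c_0>0$ depending only on $|\Omega|$.

Let $Y_a^i$ and $Z_i$ be given by Lemma 6.3, with $\epsilon$ so small that $2\mathbb EZ_i\le c_0N_i/(4n)$. Set
$$S_i^2=\sum_{p_i\le a<p_{i+1}}(Y_a^i)^2,\qquad\tilde S_i^2=\sum_{p_{i+1}\le a<A}(Y_a^i)^2.$$
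Then $\mathbb ES_i^2\le C(N_i/n)^2$ and $\mathbb E\tilde S_i^2\le Ct(N_i/n)^2$, with $C$ independent of $t$ and $I$.

Multiply (17) by $n/N_i$ and sum over $i$. The intervals $[p_i,p_{i+1})$ are disjoint, so the Cauchy–Schwarz inequality and (9) give
$$\mathcal W^2\sum_{i=1}^I\frac n{N_i}\ge\sum_{i=1}^I\frac n{N_i}\big(D_i-C\tilde S_i-2Z_i\big)-C\Big(\sum_{i=1}^I\frac{n^2S_i^2}{N_i^2}\Big)^{1/2}.$$
The right-hand side has mean at least $I(\frac34c_0-C\sqrt t)-C\sqrt I$. Choose $t$ small and $I$ large, depending only on $\mu$ and $L$, so that this is at least $Ic_0/2$. Since $\sum_in/N_i=O(1/\lambda_n)$, we conclude that $\mathbb E\mathcal W^2\ge c\lambda_n$. $\square$
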